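# The exact approximation threshold of space allocation for multi-query sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several join queries share n stream sketches, a budget of M counters has to be divided among the sketches. Dobra, Garofalakis, Gehrke and Rastogi showed that minimizing the average error is NP-hard, and approximated the optimum within 1 + 2n/M. We give a polynomial-time algorithm with an explicit ratio α(M/n) = 1 + n/M + O(n²/M²), valid for all M > n. Under the Small Set Expansion Hypothesis, and with no bound on the number of joins per query, every smaller constant ratio is NP-hard at every fixed rational value of M/n > 1. For tree-shaped queries we also bypass the NP-hard choice of which sketches to share. When errors are measured by the standard variance bound, a new estimator comes within a factor 1 + o(1) of the best well-formed sharing plan as the budget grows.

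*Keywords:* Data streaming; Sketches; Multi-query optimization; Hardness of approximation

## 1. Introduction

A stream processor sees each tuple once and cannot store all that it sees. It can still estimate join aggregates from *sketches*, which are short lists of randomized counters. When many standing queries read the same streams, one sketch can serve several of them.

The processor must then decide how many counters each sketch receives. The accuracy of a query is governed by the shortest sketch it uses, so an extra counter may be worthless unless other sketches grow too. This coupling makes a fractional allocation hard to round.

**Example 1.1.** Consider the workload of [1, Example 6]. Three queries, of weights 3, 3 and 9, use the sketches {v₁,v₂,v₄}, {v₂,v₃} and {v₄,v₅}. The error of a query is its weight divided by the length of its shortest sketch. With 11 counters, the best fractional allocation is (11/6, 11/6, 11/6, 11/4, 11/4). Rounding down gives total error 10.5, whereas two counters per sketch give 7.5.

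### 1.1. Prior work

Sketches for binary joins are due to Alon et al. [2], and were extended to multi-joins in [3]. Dobra et al. [1] introduced sketch sharing and the allocation problem studied here. Write ρ = M/n. They proved the average-error problem NP-hard, solved its continuous relaxation with maximum flows, and showed that rounding down loses at most a factor 1 + 2/ρ [1, Theorems 4.1, 5 and 7]. They also proved it NP-hard to find a smallest well-formed join graph [1, Theorem 8], and chose the graph by a heuristic.

General tools already sharpen part of this picture.

- The relaxation amounts to finding a lexicographically optimal base [4], which parametric flow computes [5].
- Adams's apportionment rule, which Pukelsheim and Rieder [6] use to round experimental designs, replaces a fractional share x by ⌈(1 − 1/ρ)x⌉. The result is feasible and loses at most ρ/(ρ − 1).

We therefore regard min{1 + 2/ρ, ρ/(ρ − 1)} as the ratio to beat. We know of no earlier inapproximability bound for the problem.

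Our algorithm starts from the classical marginal allocation method for separable costs [7], which here is the Huntington–Hill rule [8]. Our lower bounds start from a hypergraph gap of Manurangsi [10] and from the familiar link between dense subgraphs and small unions (see [12]).

Among later work on multi-join sketches, Izenov et al. [13] combine sketches heuristically, and Heddes et al. [14] use circular convolution to speed up updates. Our variance calculation uses the standard Hoeffding decomposition and a bound of the kind proved in [14, 15]. Averaging over a design with small overlaps is an idea from incomplete U-statistics [16].

### 1.2. Our contributions

For ρ > 1, write ρ = j + γ with j an integer and 0 < γ ≤ 1. Put ψ(γ) = (√(1+γ) − √γ)² and

$$
\alpha(\rho)=\begin{cases}2, & j=1,\\[2pt] \max\left\{\dfrac{j+1}{j},\ \dfrac{\rho}{\rho-\psi(\gamma)}\right\}, & j\ge 2.\end{cases}
$$

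- *A better allocation algorithm.* We achieve ratio α(ρ) in polynomial time on every instance (Theorem 4.7). This is smaller than 1 + 2/ρ for every ρ ≠ 2, and smaller than ρ/(ρ − 1) for every non-integer ρ. At the excluded points the respective ratios coincide. Table 1 gives sample values.

- *A matching lower bound.* Under the Small Set Expansion Hypothesis (SSEH), beating α(ρ) by a constant is NP-hard for every rational ρ > 1. Without any hypothesis, beating (j+1)/j would give a constant-factor approximation for Densest k-Subgraph (Theorem 4.1). Both reductions use star queries of unbounded size.

- *A guarantee for the whole sharing problem.* Suppose each query is a tree on distinct relations with at most p joins, and each of the n sketch types occurs in at most Δ queries. For M ≥ 6nΔp⁴, we compute a plan whose objective is at most 1 + O(nΔp⁴/M) times that of the best well-formed plan (Theorem 5.3). It uses a new estimator that meets the variance bound used in [1].

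**Table 1.** Approximation ratios.

| ρ | 1.5 | 2.01 | 2.5 | 3 | 10.5 |
|---|---|---|---|---|---|
| Rounding down [1] | 2.333 | 1.995 | 1.800 | 1.667 | 1.190 |
| Adams rounding [6] | 3.000 | 1.990 | 1.667 | 1.500 | 1.105 |
| α(ρ) | 2.000 | 1.688 | 1.500 | 1.500 | 1.100 |

## 2. Streams and random sketches

We use the model of [1]. A query Q asks for the size of an equi-join. Its *join graph* has a vertex for each relation and an edge for each equality. After renaming, no attribute occurs in two equalities of one query. All attribute domains are indexed by a common set of integers.

Each edge receives its own independent family ξ of four-wise independent uniform signs. Let f_v be the frequency table of the relation at v on its join attributes. The *atomic sketch* of v is the counter

$$X_v=\sum_x f_v(x)\prod_A \xi^{A}(x_A),$$

where ξ^A is the family of the edge at attribute A. The estimator is X_Q = ∏_v X_v.

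Put SJ(Q) = ∏_v ‖f_v‖², with the Euclidean norm. If Q has p edges and no cycle longer than two, then X_Q is unbiased and [1, Theorem 2.2]

$$\operatorname{Var}[X_Q]\le 4^p\,\mathrm{SJ}(Q).\tag{1}$$

Averaging M_Q independent copies bounds the squared relative error, at fixed confidence, by W_Q/M_Q. Here the weight W_Q is 8Var[X_Q]/E[X_Q]², or an upper bound on it such as the one given by (1).

## 3. Sketch sharing and problem formulation

The *type* of a vertex is its relation together with its set of join attributes. Vertices of the same type in different queries may be coalesced. Edges that then meet at the same attribute of a vertex must use the same ξ family. The resulting graph is *well-formed* if these requirements, closed under transitivity, never give two edges of one query the same family.

Let the graph have n vertices, and let V(Q) be the set used by Q. Every vertex is used by some query. An *allocation* m gives each vertex an integer m_v ≥ 1. It is *feasible* if |m| = Σ_v m_v ≤ M.

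**Problem statement.** Given the sets V(Q), rational weights W_Q > 0 and an integer M > n, find a feasible allocation minimizing

$$\operatorname{err}(m)=\sum_Q \frac{W_Q}{M_Q},\qquad M_Q=\min_{v\in V(Q)}m_v .$$

We write OPT for the minimum. The formulation in [1] requires |m| = M, which is equivalent because extra counters never hurt.

## 4. Space allocation problem

For 0 ≤ g ≤ 1, let θ(g) = √(g(1+g)) − g. Both halves of this section use the following identities, in which θ = θ(g):

$$(g+\theta)^2=g(1+g),\quad \psi(g)=1-2\theta,\quad \theta^2=g\psi(g),\quad (1-\theta)^2=(1+g)\psi(g).\tag{2}$$

### 4.1. Hardness of approximation

Densest k-Subgraph asks for k vertices of a graph that span as many edges as possible. SSEH [9] asserts that for each η > 0 there is δ > 0 for which the following two cases are NP-hard to distinguish in regular weighted graphs: some set containing a δ fraction of the vertices has edge expansion at most η, or all such sets have expansion at least 1 − η.

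**Theorem 4.1.** *Fix a rational ρ > 1. Consider the well-formed instances with M = ρn in which every query is a star.*

*(a) If a polynomial-time algorithm achieves a constant ratio below (j+1)/j on these instances, then Densest k-Subgraph has a polynomial-time constant-factor approximation.*

*(b) Under SSEH, it is NP-hard to achieve any constant ratio below α(ρ) on these instances.*

By a result of Manurangsi (see [11, Section 5]), the conclusion of (a) is false unless 3SAT on N variables can be solved in time $O(2^{N^{1-\delta}})$ for some δ > 0.

Both parts use one construction. A *set system* (X, 𝓕) is a set X with a list 𝓕 of subsets that cover it. For S ⊆ X, let hit(S) be the fraction of the members of 𝓕 that meet S.

**Lemma 4.2.** *Fix an integer h ≥ 2 and a rational g ∈ [0,1) with ρ ≤ h + g. Let θ = θ(g), and let ε > 0 be a sufficiently small rational constant. We are given (X, 𝓕) and an integer 1 ≤ a ≤ |X|. If g > 0, assume that |X| ≥ 1/ε and a = ⌈θ|X|⌉.*

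*In polynomial time one can construct a number K and an instance as in Theorem 4.1 with the following properties. Hidden constants depend only on ρ, h and g.*

*(i) If some S with |S| = a has hit(S) ≤ θ + ε, then OPT ≤ (h + g − ψ(g) + O(√ε))K.*

*(ii) From any feasible m one can compute a set S with |S| > εa such that hit(S) < 1 − ε or err(m) ≥ (h + g − O(ε))K.*

**Proof.** Let R = ⌈|𝓕|/ε⌉, K = R|X| and N = Ra. Then N ≤ K and |𝓕| ≤ εN. Create R *copies* of each element of X, each a separate relation with one attribute. There are three kinds of query.

- Each F ∈ 𝓕 gives a *main query* of weight h(h−1)K/|𝓕|. It joins a private hub, on distinct attributes, to one private leaf and to all copies of the elements of F.
- The *sink* is a binary join of two new vertices, with weight A/2. Here A = g(1+g)K² if g > 0, and A = ⌈√ε·KN⌉ if g = 0. If its vertices hold x counters in total, its error is at least A/x. An even split gives error at most A/(x−1).
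- The *padding* is a star of weight 1 on P ≥ 2 new vertices.

Edges share a family only when they meet at the same copy, so the graph is well-formed. Choose P = (h+g−ρ)K/(ρ−1) + O(1) so that M = ρn is an integer. Since n = K + P + O(εN),

$$M-P=(h+g)K+O(\varepsilon N).\tag{3}$$

(i) Give h − 1 counters to each copy of an element of S. Give h to all other vertices of main queries, and one to each padding vertex. The main queries have total error at most (h − 1 + θ + ε)K, and the padding has error 1 ≤ εK.

By (3), the sink is left with gK + N + O(εN) counters. If g = 0, its error is O(√ε·K). If g > 0, then N = θK + O(εK), and by (2) its error is (g + θ + O(ε))K. In both cases the total is at most (h + g − 1 + 2θ + O(√ε))K. This is the claimed bound by (2).

(ii) Let i be the least integer such that more than εN copies have at most i counters. Let S consist of the elements that have such a copy. Then |S| > εa. Suppose that hit(S) ≥ 1 − ε. The main queries then have total error at least (1−ε)h(h−1)K/i.

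At least K − εN copies have i or more counters. Since g < 1, Eq. (3) forces i ≤ h. It also leaves at most (h + g − i)K + O(εN) counters for the sink.

Let g = 0. If i < h, the main queries have error at least (1−ε)hK. If i = h, the sink has error Ω(K/√ε), which exceeds hK for small ε.

Let g > 0. Then err(m) ≥ (1 − O(ε))Kφ(i), where

$$\varphi(i)=\frac{h(h-1)}{i}+\frac{g(1+g)}{h+g-i}.$$

The function φ is convex on (0, h+g), and φ(h−1) = φ(h) = h + g. Hence φ(i) ≥ h + g for every integer 1 ≤ i ≤ h. □

We use SSEH only through the following result [10, Lemma 4]. Under SSEH, for every η > 0, it is NP-hard to distinguish two cases for a hypergraph (U, 𝓔):

- **Yes.** Some bisection (T₀, T₁) of U has at least (1/2 − η)|𝓔| hyperedges inside each side.
- **No.** Every set of at most |U|/2 vertices contains at most η|𝓔| hyperedges.

The next lemma takes a power of the intersection relation on hyperedges, which is the relation used in [10, Lemma 9].

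**Lemma 4.3.** *Assume SSEH, and fix algebraic numbers θ, ε ∈ (0, 1/2). Given (X, 𝓕) with |X| ≥ 1/ε, put a = ⌈θ|X|⌉. It is NP-hard to distinguish the following cases:*

- *Some S with |S| = a has hit(S) ≤ θ + ε.*
- *Every S with |S| > εa has hit(S) ≥ 1 − ε.*

**Proof.** Choose t with 2^(−t) ≤ ε/4, and put η = εθ/(8t). Let X = 𝓔^t. We may assume that |𝓔| ≥ 2, so |X| ≥ 1/ε. For every f ∈ 𝓔^t, put into 𝓕 the set

$$F_f=\{x\in X: x_i\cap f_i\ne\emptyset\text{ for all } i\}.$$

These sets cover X, since f ∈ F_f.

In the Yes case, choose equally large sets 𝓔₀ and 𝓔₁ of hyperedges inside T₀ and T₁, each of size at least (1/2 − η)|𝓔|. A tuple whose entries all lie in 𝓔₀ ∪ 𝓔₁ has a *label* in {0,1}^t. All labels are equally frequent, and at most a 2tη ≤ ε/4 fraction of the tuples have no label.

Choose a set Λ that contains a fraction between θ + ε/4 and θ + ε/2 of the labels. At least θ|X| tuples have a label in Λ. Let S consist of a of them. If F_f meets S, then f has no label or has a label in Λ. Thus hit(S) ≤ θ + ε.

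In the No case, we show by induction on t that every S ⊆ 𝓔^t of density above tη is missed by at most a tη fraction of the sets F_f. This suffices, because tη ≤ εθ ≤ ε.

For t = 1, the union of the hyperedges in S must have more than |U|/2 vertices. Its complement therefore contains at most η|𝓔| hyperedges.

For t > 1, more than an η fraction of the first coordinates have a fibre in S of density above (t−1)η. A random f₁ meets one of these coordinates with probability at least 1 − η. Fix such a coordinate, depending only on f₁, and apply the induction hypothesis to its fibre. □

**Proof of Theorem 4.1.** (b) For g > 0, Lemmas 4.2 and 4.3 give a gap that tends to (h+g)/(h+g−ψ(g)) as ε → 0. The same holds for g = 0 if we apply Lemma 4.3 with both parameters equal to ε/2.

Taking (h,g) = (j+1, 0) gives the ratio (j+1)/j. For j ≥ 2 and γ < 1, taking (h,g) = (j,γ) gives ρ/(ρ − ψ(γ)). For γ = 1, the first of these two terms is the larger.

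(a) Take (h,g) = (j+1, 0). Choose ε so small that the algorithm's ratio times the bound in Lemma 4.2(i) is less than the bound in (ii). Let c = ⌈2/ε⌉.

Given a graph and k ≥ 2, let X be its edge set. Embed its vertices in ℤ_q for a prime q ≥ ck of polynomial size. Each pair (u,w) ∈ ℤ_q² *selects* the vertices x with (ux + w mod q) < ⌊q/(ck)⌋. Put into 𝓕 the set of edges that have a selected endpoint. For a random pair, vertices are selected pairwise independently, with a common probability between 1/(2ck) and 1/(ck).

Run the algorithm for every a = 1, …, |X|, and consider the run in which a is the optimum of Densest k-Subgraph. The edges of an optimal subgraph have hit value at most 1/c ≤ ε. Lemma 4.2 therefore yields a set S of more than εa edges with hit(S) < 1 − ε.

If S had more than c²k endpoints, Chebyshev's inequality would give 1 − hit(S) ≤ 2/c ≤ ε. So its endpoints can be divided into at most 3c² groups of size at most ⌊k/2⌋. Some union of at most two groups spans at least εa/(9c⁴) edges. Returning the best union found in any run, extended to k vertices, gives a constant-factor approximation. □

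### 4.2. Minimizing the average error

*A roadmap.* We first replace the objective by a separable lower bound. We then find two allocations that bracket the budget and differ by one counter on a single block of vertices. The hard instances above suggest two repairs. We can keep the block low and give the spare counters to the longest sketches, or raise the block at their expense. Lemma 4.6 prices these repairs, and Theorem 4.7 balances them. Nothing in this subsection uses well-formedness.

*A separable lower bound.* Split each weight W_Q into nonnegative parts w(Q,v), for v ∈ V(Q). Choose the split so that the *loads* d_v = Σ_Q w(Q,v) minimize Σ_v d_v². The loads are rational and computable in polynomial time [4, 5]. They are the ratios W(C)/|V(C)| of the components found by `ComputeSpace` in [1].

Put c(m) = Σ_v d_v/m_v. Call m *monotone* if m_v is a nondecreasing function of d_v. The next lemma restates the structure found in [1, 4].

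**Lemma 4.4.** *All loads are positive. Every allocation satisfies err(m) ≥ c(m), with equality if m is monotone.*

**Proof.** If w(Q,v) > 0, then v has the least load in V(Q). Otherwise, moving a little weight would decrease Σ d_v². In particular, all loads in V(Q) are positive. Moreover,

$$W_Q/M_Q\ \ge \sum_{v\in V(Q)} w(Q,v)/m_v,$$

with equality for monotone m. Sum over Q. □

*Bracketing the budget.* Let λ be the (M − n + 1)-th largest of the numbers d_v/(i(i−1)), over all v and all integers i ≥ 2, counted with multiplicity. For each v these numbers decrease with i, so nested binary searches find λ in polynomial time. Divide all weights by λ, so that λ = 1.

Start from m_v = 1 + |{i ≥ 2 : i(i−1) < d_v}|, which has total at most M. Go through the distinct loads of the form i(i−1). For each, add one counter to every vertex with that load. By the choice of λ, the total eventually exceeds M.

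Let y and z be the allocations just before and just after this first happens. They differ on a block B of vertices with a common load h(h−1), where h ≥ 2. On B we have y_v = h − 1 and z_v = h. Put

$$s=M-|y|\ge0,\qquad r=|z|-M>0,\qquad L=c(z)+r .$$

Thus s + r = |B| ≤ n.

**Lemma 4.5.** *The allocations y and z are monotone, and*

$$z_v-1\le d_v/z_v\le z_v+1\quad\text{for all } v.\tag{4}$$

*Furthermore, OPT ≥ L ≥ M − n + 2r and err(y) = L + s.*

**Proof.** Inequality (4) is immediate from the construction. Vertices with equal loads always receive equal amounts. If d_v > d_w and w has i ≥ 2 counters, then d_v > i(i−1), so v had at least i counters from the start. This proves monotonicity.

By (4), z_v minimizes d_v/i + i over the positive integers i. Hence every feasible m satisfies

$$\operatorname{err}(m)\ge c(m)+|m|-M\ge c(z)+|z|-M=L.$$

Again by (4), c(z) ≥ |z| − n, so L ≥ M − n + 2r. Finally, lowering a vertex of B from h to h − 1 increases c by exactly 1. Thus c(y) = c(z) + |B| = L + s. □

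*The two repairs.* Let H = {v : z_v > j}. For v ∈ H put e_v = z_v − j, and let E = Σ_{v∈H} e_v. Then

$$E\ge |z|-jn=\gamma n+r .\tag{5}$$

Define τ = (E+s)/E ≥ 1 and κ = (E−r)/E ∈ (0,1).

> **Procedure:** `RoundSpace`
> **Require:** the sets V(Q), the weights W_Q, and a budget M > n.
> **Ensure:** a feasible allocation.
>
> 1. Compute the loads, and then y, z and h.
> 2. Take as candidates y and m°, where m°_v = z_v − ⌊z_v/(j+1)⌋.
> 3. If h = j, add two more candidates:
>    - m⁺, equal to j + ⌊τe_v⌋ on H and to y elsewhere;
>    - m⁻, equal to j + ⌊κe_v⌋ on H and to z elsewhere.
> 4. Return the feasible candidate of least error.

All candidates are monotone, so their errors are given by c.

When h = j, the sets B and H are disjoint. Hence |m⁺| ≤ |y| + (τ−1)E = M and |m⁻| ≤ |z| − (1−κ)E = M, so both repairs are feasible. Their errors are

$$\operatorname{err}(m^+)=L+s-D,\qquad \operatorname{err}(m^-)=L-r+I,\tag{6}$$

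where the decrease D and the increase I are

$$D=\sum_{v\in H}d_v\Big(\frac1{z_v}-\frac1{m^+_v}\Big)\ge0,\qquad I=\sum_{v\in H}d_v\Big(\frac1{m^-_v}-\frac1{z_v}\Big).$$

**Lemma 4.6.** *Let h = j, so that j ≥ 2.*

*(a) If τ ≥ 3, then D ≥ (1 − 1/τ)E.*

*(b) If κ ≤ 1/5, then I ≤ (1/κ − 1)E.*

**Proof.** We prove both bounds term by term. Fix v ∈ H and write e = e_v.

(a) Let t = m⁺_v − z_v = ⌊(τ−1)e⌋, so t ≥ 2e. By (4), the term of D is at least

$$\frac{(z_v-1)t}{z_v+t}\ \ge\ \frac{(e+1)t}{e+t+2}\ \ge\ \frac{e(t+1)}{e+t+1}\ \ge\ \Big(1-\frac1\tau\Big)e .$$

The first step uses z_v ≥ e + 2. The second is equivalent to (t−e)(e+t+1) ≥ e(t+1), which holds because t − e ≥ e. The third uses t + 1 > (τ−1)e.

(b) Let u = 1/κ ≥ 5 and t = ⌊e/u⌋. By (4), and because j ≥ 2 and t ≤ e, the term of I is at most

$$\frac{(e+j+1)(e-t)}{j+t}\le\frac{(e+3)(e-t)}{t+2}.$$

If e < u, then t = 0, and this is at most e(u+3)/2 ≤ (u−1)e.

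If e ≥ u, we use t > e/u − 1 to bound it by (e+3)((u−1)e+u)/(e+u). This too is at most (u−1)e, since

$$(u-1)e(e+u)-(e+3)\big((u-1)e+u\big)=e(u^2-5u+3)-3u\ge 3e-3u\ge0. \qquad\square$$

**Theorem 4.7.** *For every instance with M > n, `RoundSpace` runs in polynomial time and returns a feasible allocation of error at most α(M/n)·OPT.*

**Proof.** After Step 1, only a constant number of candidates have to be formed and evaluated, so the time is polynomial. By Lemma 4.5, it suffices to find a feasible candidate of error at most α(ρ)L.

*Case 1: h > j.* Here err(y) ≤ (h/(h−1))c(z) ≤ (1 + 1/j)L. This case covers j = 1.

*Case 2: h < j.* Each vertex of B has z_v ≤ j − 1. Thus E ≥ |z| − jn + |B| ≥ s + 2r.

Suppose that E ≥ (j+1)r. On H we have ⌊z_v/(j+1)⌋ ≥ e_v/(j+1), so m° saves at least r counters and is feasible. Since m°_v ≥ jz_v/(j+1), its error is at most (1 + 1/j)L.

Otherwise s < (j−1)r. Then L ≥ M − n ≥ (j−1)(s+r) > js, and err(y) = L + s ≤ (1 + 1/j)L.

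*Case 3: h = j.* We may assume that both m⁺ and m⁻ have error above (1 + 1/j)L. We first show that this forces τ > 3 and κ < 1/5.

Let Γ = Σ_{v∈H} d_v/z_v. By (4), Γ ≥ E. Counting only H and B in c(z) gives

$$L\ge\Gamma+(j-1)s+jr.\tag{7}$$

The assumption on m⁺ says that j(s − D) > L. With (7), this gives

$$s>\Gamma+jr+jD.\tag{8}$$

Substituting (8) into (7) gives L/j > Γ + jr + (j−1)D. The assumption on m⁻ says that I − r > L/j. Since j ≥ 2, we obtain

$$\sum_{v\in H}\frac{d_v}{z_v}\cdot\frac{z_v-2m^-_v}{m^-_v}\ =\ I-\Gamma\ >\ 3r+D.\tag{9}$$

On H we have m⁻_v > j − 1 + κe_v, and hence z_v − 2m⁻_v ≤ (1−2κ)e_v. If κ ≥ 1/2, the left side of (9) would be nonpositive. So κ < 1/2, that is, r > E/2. Now (8) gives s > 2E. Thus τ > 3, and D ≥ 2E/3 by Lemma 4.6(a).

Suppose that 1/5 ≤ κ < 1/2. Then

$$\frac{d_v}{z_v\,m^-_v}\le\frac{e_v+j+1}{\kappa e_v+j-1}\le5 .$$

So (9) implies 5(1−2κ) > 3(1−κ) + 2/3. This means κ < 4/21, a contradiction. Hence κ < 1/5.

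Both parts of Lemma 4.6 now apply. With (5) and (6), they give

$$\operatorname{err}(m^+)-L\le\frac{s^2}{E+s},\qquad \operatorname{err}(m^-)-L\le\frac{r^2}{E-r}\le\frac{r^2}{\gamma n}.$$

Write θ = θ(γ) and ψ = ψ(γ). By (2), M − n + 2θn = (ρ − ψ)n.

If r ≤ θn, we use m⁻. The function r²/(M − n + 2r) increases with r, so

$$\frac{\operatorname{err}(m^-)-L}{L}\le\frac{r^2}{\gamma n(M-n+2r)}\le\frac{\theta^2}{\gamma(\rho-\psi)}=\frac{\psi}{\rho-\psi}.$$

If r > θn, we use m⁺. Now s ≤ (1−θ)n, E ≥ (γ+θ)n and L ≥ (ρ−ψ)n. The function s²/(E+s) increases with s and decreases with E, so

$$\frac{\operatorname{err}(m^+)-L}{L}\le\frac{(1-\theta)^2}{(1+\gamma)(\rho-\psi)}=\frac{\psi}{\rho-\psi}.$$

In both cases the error is at most ρL/(ρ − ψ). □

**Example 4.8.** In Example 1.1, the loads before rescaling are (2, 2, 2, 9/2, 9/2), and λ = 3/4. We get y = (2,2,2,2,2) and z = (2,2,2,3,3). Here h = 3 and j = 2, and the procedure returns y, with error 7.5.

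## 5. Sharing sketches without a well-formed join graph

We now let the join graph vary. Assume that each query Q is a tree with p_Q ≤ p edges, without parallel edges, whose vertices carry distinct relations. Let J* be the graph obtained by coalescing *all* vertices of equal type. Let it have n vertices, each used by at most Δ queries.

Let OPT_wf be the least error over all well-formed graphs and their feasible allocations. Any such plan induces an allocation on J*: give each type the largest amount held by a vertex of that type. This increases neither space nor error, so

$$\mathrm{OPT}(J^*)\le \mathrm{OPT}_{\mathrm{wf}}.\tag{10}$$

The graph J* need not be well-formed. However, the necessity of well-formedness in [1] concerns estimators that multiply counters with the *same index*. We let a query read each sketch with its own cyclic shift.

*Shifted sketches.* Let b be the least odd prime above Δp⁴, so b ≤ 3Δp⁴. Take independent families ξ^(u,t), for u ≥ 1 and t ∈ ℤ_b. Give each attribute A of each type v an *offset* a_{v,A} ∈ ℤ_b. Type v stores k_v blocks of b counters:

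$$X_v(u,t)=\sum_x f_v(x)\prod_A \xi^{(u,\;t+a_{v,A})}(x_A),\qquad 1\le u\le k_v,\quad t\in\mathbb Z_b .$$

As in [1], only counters are charged to the budget.

For a query Q, choose a root and give it shift 0. Since Q is a tree, there are unique shifts t_v and *colours* c_e such that

$$t_v+a_{v,A}=t_w+a_{w,A'}=c_e$$

whenever the edge e joins attribute A of v to attribute A′ of w.

Let M_Q = b·min_{v∈V(Q)} k_v. Define Y_Q as the average of the M_Q products

$$\prod_{v\in V(Q)} X_v(u,t+t_v),\qquad 1\le u\le M_Q/b,\quad t\in\mathbb Z_b .$$

In the product indexed by (u,t), both ends of e use the family ξ^(u, t+c_e).

**Lemma 5.1.** *Offsets can be chosen in polynomial time so that, within each query, the differences c_e − c_{e′} over ordered pairs of distinct edges are all different. In particular, the colours within a query are distinct.*

**Proof.** The colours of Q are linear functions of the offsets. They can take any prescribed values: set the offsets at both ends of each edge to its desired colour, which makes all shifts zero.

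Each requirement says that a form c_e − c_{e′} − c_f + c_{f′} does not vanish. As a form in the colours, it has integer coefficients in [−2,2], not all zero. Since b is odd, it is therefore a nonzero linear form in the offsets.

Fix the offsets one at a time. A form excludes one value of the last offset on which it depends. Each offset occurs in at most Δp⁴ < b forms, so some value is always available. The last claim follows by comparing the pairs (e,e′) and (e′,e). □

**Lemma 5.2.** *With these offsets, Y_Q is unbiased and*

$$\operatorname{Var}[Y_Q]\le \min\{4^{p_Q}\,\mathrm{SJ}(Q),\ p_Q\operatorname{Var}[X_Q]\}/M_Q .$$

**Proof.** Write p for p_Q. Since the colours are distinct, each product has the distribution of X_Q. This proves unbiasedness.

Expand one product over the values x_e and x′_e at the two ends of every edge. For an edge set S, let Z_S collect the terms in which x_e ≠ x′_e exactly for e ∈ S. Then Z_∅ is the true answer, and

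$$Z_S=\sum_{x_e\ne x'_e\ (e\in S)}G_S(x,x')\prod_{e\in S}\xi^e(x_e)\,\xi^e(x'_e).$$

Here G_S arises from the tables f_v by contracting the edges outside S. In a tree, every contraction joins two different tensors. The Cauchy–Schwarz inequality therefore gives ‖G_S‖² ≤ SJ(Q).

By four-wise independence, E[Z_S²] is a sum of 2^|S| inner products, one for each way of swapping x_e and x′_e. Each is at most ‖G_S‖². Hence E[Z_S²] ≤ 2^|S|·SJ(Q).

Consider two such terms with nonempty edge sets, from the same product or from different products. They are uncorrelated unless they involve exactly the same families, because averaging over a family that occurs in only one of them gives zero. In particular,

$$\operatorname{Var}[X_Q]=\sum_{S\ne\emptyset}\mathrm E[Z_S^2]\le(3^p-1)\,\mathrm{SJ}(Q).$$

By Lemma 5.1, two different products share at most one family. So only terms with |S| = 1 can be correlated across products. For a given product and an ordered pair e ≠ e′, exactly one other product uses on e′ the family that the first uses on e. Writing σ_e² = E[Z_{{e}}²], we get

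$$M_Q\operatorname{Var}[Y_Q]\le\operatorname{Var}[X_Q]+\sum_{e\ne e'}\sigma_e\sigma_{e'} .$$

The last sum is at most (p−1)Σ_e σ_e² ≤ (p−1)Var[X_Q]. It is also at most 2p(p−1)SJ(Q). Finally,

$$3^p+2p(p-1)\le 3^p+p\,3^{p-1}\le4^p. \qquad\square$$

**Theorem 5.3.** *Consider a workload of tree queries as above, with any positive rational weights and a budget M > nb. In polynomial time one can compute a shifted-sketch plan with at most M counters whose estimators satisfy Lemma 5.2, and for which*

$$\sum_Q\frac{W_Q}{M_Q}\ \le\ \alpha(M/n)\,\frac{M}{M-nb}\,\mathrm{OPT}(J^*)\ \le\ \alpha(M/n)\,\frac{M}{M-nb}\,\mathrm{OPT}_{\mathrm{wf}} .$$

*For M ≥ 6nΔp⁴, the factor is 1 + O(nΔp⁴/M).*

**Proof.** Run `RoundSpace` on J* to obtain m, and set k_v = ⌈m_v(M − nb)/(Mb)⌉. The number of counters is at most (M − nb) + nb = M. Each type keeps at least a fraction (M − nb)/M of m_v. Now apply Theorem 4.7, Eq. (10) and Lemmas 5.1 and 5.2. □

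When the weights come from the variance bound (1), Lemma 5.2 shows that W_Q/M_Q bounds the squared error of Y_Q, just as it does for independent copies. When they come from exact variances, the error guarantee loses a further factor of at most p.

**Example 5.4.** The objective can fall far below OPT_wf. Take one hub relation with p attributes and p single-attribute relations. Let the workload consist of all p! ways of joining the latter to distinct hub attributes, with unit weights. Since J* has p + 1 vertices, Theorem 5.3 makes the mean of 1/M_Q equal to O(p/M) for large M.

Suppose that a well-formed plan has mean μ. At least half of its queries have M_Q ≥ 1/(2μ). Let these queries use a hub vertices, and t_i vertices for the i-th single-attribute relation. The attributes of a hub vertex carry distinct families, so a query is determined by the vertices it uses. Hence a∏t_i ≥ p!/2.

By the inequality of arithmetic and geometric means, and because p! ≥ (p/3)^p, either Σt_i ≥ p²/6 or a ≥ 2^(p−1). Each of these vertices holds at least 1/(2μ) counters. Thus μ = Ω(p²/M).

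## 6. Concluding remarks

Average-error space allocation can be approximated within α(M/n) in polynomial time. Under SSEH and P ≠ NP, this ratio cannot be lowered at any rational value of M/n > 1. For tree queries and large budgets, shifted sketches extend the guarantee from a given join graph to the best well-formed one, when errors are measured by (1).

Our lower bounds need queries with many joins, and we have not determined the threshold when that number is bounded. Shifted sketches need trees, because a cycle imposes a relation on the offsets.
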